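# Fictitious Play along Hodge Lines: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play (FP) converges in potential games and in zero-sum games. Up to non-strategic terms, every bimatrix game is the sum of a potential game $\mathbf P$ and a rescaled zero-sum game $\mathbf H$. Chen et al. (2022) proved that FP converges on the whole line $\lambda\mathbf P+(1-\lambda)\mathbf H$ when $\mathbf P+\mathbf H$ is itself equivalent to a zero-sum or an identical interest game. We replace their hypothesis by a weaker rank condition and prove that this condition is necessary. The whole line converges, for all rescalings of the payoffs and almost all own-action payoff terms, exactly when the players' interaction matrices are proportional or have rank one with a common factor. We also show that in almost every game, FP converges for all $\lambda$ in an interval around $1$.

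## 1 Introduction

Fictitious play (FP) [Brown, 1951] is the oldest learning rule for finding a Nash equilibrium (NE). In every round, each player best responds to the other's empirical frequencies. The process approaches the set of NE under full competition [Robinson, 1951] and under full cooperation [Monderer and Shapley, 1996], but it can cycle in between [Shapley, 1964].

Chen et al. [2022] explored the games in between through the Hodge decomposition, which splits a game $\mathbf G$ into a potential part $\mathbf P$, a harmonic part $\mathbf H$ and a non-strategic part. We call the family $\lambda\mathbf P+(1-\lambda)\mathbf H$ the *Hodge line* of $\mathbf G$. Their main theorem says that FP converges on the whole line if $\mathbf G$ is strategically equivalent to a zero-sum or an identical interest game. Such a line stays inside those two classes, except at no more than two points. Chen et al. left open both a characterization and the effect of perturbations.

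**Our techniques and results.** Their hypothesis is unchanged when a player's payoffs are rescaled, or when terms depending only on a player's own action are added. We find the weakest hypothesis with these two invariances.

- FP converges along the Hodge line, for all rescalings and almost all own-action terms, if and only if the game satisfies one of three rank conditions (Theorem 1). The first condition is the class of Chen et al. Every game violating all three gives rise to a robust cycle of discrete-time FP.
- Sufficiency follows from a general criterion (Theorem 2). It requires that whenever player 2 is indifferent between best responses, player 1 is indifferent between them too. Some switches of player 2 may be competitive and others cooperative.
- In almost every game, FP converges on an interval of the line around $\lambda=1$ (Theorem 3).

**Related works.** Berger [2005] proved convergence in nondegenerate $2\times n$ games by projecting to the plane; see also Liang et al. [2026]. Our two additional rank conditions are versions of his setting with many actions for both players. A Hodge line may pass through degenerate games, and our argument handles these. Other positive results concern best-response equivalence [Morris and Ui, 2004], networks [Sela, 1999; Ewerhart and Valkanova, 2020], and continuous-time FP in $3\times3$ games without internal indifference points [Wu et al., 2024].

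The closest converse is due to Hofbauer and Hopkins [2005]: a mixed equilibrium is stable under all *smoothed* best-response dynamics only if the game is a rescaled zero-sum game. Krishna and Sjöström [1998] showed that continuous-time FP almost never converges cyclically to an equilibrium in which both players use more than two actions. Sparrow et al. [2008] analyzed cycles in a one-parameter family of $3\times3$ games. Our converse concerns exact best responses in discrete time and covers every interaction outside the three classes. Near a potential game, Candogan et al. [2013] proved convergence to approximate equilibria, whereas Theorem 3 gives exact ones.

We borrow the passage to continuous time from Benaïm et al. [2005], and the differentiation of best-response payoffs from Harris [1998]. The hypothesis of Theorem 2 resembles the transference of indifference of Marx and Swinkels [1997].

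**Paper organization.** Section 2 fixes notation. Section 3 states the characterization and proves the convergence results. Section 4 proves the converse, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Background

### 2.1 Games and equilibria

A game $\mathbf G=(A,B)$ is a pair of real $m\times n$ matrices. Mixed strategies are $\mathbf p\in\Delta_m$ and $\mathbf q\in\Delta_n$. The sets of pure best responses are $\mathrm{BR}_1(\mathbf q)$ and $\mathrm{BR}_2(\mathbf p)$. The *regrets* are
$$R_1=\max_i(A\mathbf q)_i-\mathbf p^\top A\mathbf q,\qquad R_2=\max_j(\mathbf p^\top B)_j-\mathbf p^\top B\mathbf q .$$
A pair $\mathbf z=(\mathbf p,\mathbf q)$ is an NE when both vanish. A game is *nondegenerate* if no mixed strategy with support size $k$ has more than $k$ pure best responses.

### 2.2 Classes of games and equivalence

The *non-strategic* games $(\mathbf 1\mathbf u^\top,\mathbf v\mathbf 1^\top)$ form a space $\mathcal E$, and $\equiv$ denotes equality modulo $\mathcal E$. A game $\mathbf G'$ is *strategically equivalent* to $\mathbf G$ if $\mathbf G'\equiv(\alpha A,\beta B)$ with $\alpha,\beta>0$. This preserves best responses. We write $\mathcal S(\mathcal Z)$ and $\mathcal S(\mathcal I)$ for the games equivalent to some $(M,-M)$ and to some $(M,M)$, respectively.

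Let $\Pi_k=\mathrm{Id}-\frac1k\mathbf 1\mathbf 1^\top$. The *interaction matrices* of $\mathbf G$ are $\hat A=\Pi_mA\Pi_n$ and $\hat B=\Pi_mB\Pi_n$. Then
$$\mathbf G\equiv(\hat A+\mathbf c\mathbf 1^\top,\ \hat B+\mathbf 1\mathbf d^\top),$$
where $\mathbf c=\Pi_mA\mathbf 1/n$ and $\mathbf d=\Pi_nB^\top\mathbf 1/m$ are the *own-action terms*. The games with $\hat A=\hat B=0$ form the space $\mathcal B$ of zero-sum equivalent potential games [Hwang and Rey-Bellet, 2020]. "Almost every" refers to Lebesgue measure.

### 2.3 Fictitious play and best-response paths

An *FP sequence* starts from any beliefs $\mathbf z(t_0)$ at an integer time $t_0\ge1$ and obeys
$$(t+1)\mathbf p(t+1)=t\mathbf p(t)+\mathbf e_i,\qquad (t+1)\mathbf q(t+1)=t\mathbf q(t)+\mathbf e_j,$$
with $i\in\mathrm{BR}_1(\mathbf q(t))$ and $j\in\mathrm{BR}_2(\mathbf p(t))$. Thus $t_0$ is the weight of the initial beliefs, as in Fudenberg and Levine [1998]. The sequences of Chen et al. are included, with $t_0=1$.

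A sequence *converges* if all its limit points are NE. A game has the *fictitious play property* (FPP) if every FP sequence converges, however ties are broken.

A *best-response path* is a Lipschitz curve $(\mathbf p(s),\mathbf q(s))$ of strategy pairs such that, for almost every $s$,
$$\mathbf x=\mathbf p+\dot{\mathbf p}\quad\text{and}\quad\mathbf y=\mathbf q+\dot{\mathbf q}$$
are mixed strategies supported on $\mathrm{BR}_1(\mathbf q)$ and $\mathrm{BR}_2(\mathbf p)$. This is continuous-time FP in logarithmic time.

## 3 Convergence on mixtures of cooperation and competition

### 3.1 The characterization

The Hodge decomposition [Candogan et al., 2011] of a bimatrix game is $\mathbf G\equiv\mathbf P+\mathbf H$, where
$$\mathbf P=(\Phi+\mathbf c\mathbf 1^\top,\ \Phi+\mathbf 1\mathbf d^\top),\qquad \mathbf H=(nZ,-mZ),$$
$$\Phi=\frac{m\hat A+n\hat B}{m+n},\qquad Z=\frac{\hat A-\hat B}{m+n}.$$
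Write $\mathbf G_\lambda=(A_\lambda,B_\lambda)=\lambda\mathbf P+(1-\lambda)\mathbf H$. Its own-action terms are $\lambda\mathbf c$ and $\lambda\mathbf d$, and
$$\hat A_\lambda=\lambda\Phi+(1-\lambda)nZ,\qquad \hat B_\lambda=\lambda\Phi-(1-\lambda)mZ.\tag{1}$$
The game $\mathbf G_{1/2}$ is equivalent to $\mathbf G$.

**Definition 1.** A game is *thin* if one of the following holds.

- **(T1)** $\hat A$ and $\hat B$ are linearly dependent.
- **(T2)** $\hat A=\mathbf u\mathbf v^\top$ and $\hat B=\mathbf u\mathbf w^\top$ for some vectors $\mathbf u,\mathbf v,\mathbf w$.
- **(T3)** $\hat A=\mathbf v\mathbf u^\top$ and $\hat B=\mathbf w\mathbf u^\top$ for some vectors $\mathbf u,\mathbf v,\mathbf w$.

Equivalently, one of the three flattenings of the $2\times m\times n$ array $(\hat A,\hat B)$ has rank at most one. This can be tested with $O(mn)$ arithmetic operations.

If $\hat B=\kappa\hat A$ with $\kappa\ne0$, then $\mathbf G\equiv(M,\kappa M)$ for $M=\hat A+\mathbf c\mathbf 1^\top+\mathbf 1\mathbf d^\top/\kappa$. So (T1) consists of $\mathcal S(\mathcal Z)\cup\mathcal S(\mathcal I)$ and the games in which an interaction matrix vanishes. These are exactly the games in Theorem 3 and Corollary 1 of Chen et al.

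**Theorem 1.** *Let $\mathbf G=(A,B)$ be any bimatrix game.*

*(a) If $\mathbf G$ is thin, then for almost every $\mathbf C\in\mathcal B$, the game $(\mathbf G+\mathbf C)_\lambda$ has FPP for all $\lambda\in\mathbb R$. Under (T1), FP converges for every $\mathbf C$ and $\lambda$ if ties are broken by a fixed order.*

*(b) If $\mathbf G$ is not thin, then for all but finitely many $\rho>0$ the game $\mathbf G'=(A,\rho B)$ has the following property. For every $\lambda$ in some open interval with endpoint $0$, the game $(\mathbf G'+\mathbf C)_\lambda$ lacks FPP for a nonempty open set of $\mathbf C\in\mathcal B$. The failure occurs under every tie-breaking rule.*

Thinness is invariant under strategic equivalence, so we obtain the following.

**Corollary 1.** *A game $\mathbf G$ is thin if and only if, for every $\mathbf G'$ strategically equivalent to $\mathbf G$ and almost every $\mathbf C\in\mathcal B$, all games on the Hodge line of $\mathbf G'+\mathbf C$ have FPP.*

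The last sentence of (a) is the result of Chen et al. Under arbitrary tie-breaking the null set in (a) cannot be removed: all $2\times2$ games are thin, and Monderer and Sela [1996] found one without FPP.

### 3.2 Proof of convergence through shared indifference

**Definition 2.** A game has *shared indifference* if there is $\boldsymbol\gamma\in\mathbb R^n$ such that, for every $\mathbf p$, the number $(\mathbf p^\top A)_j+\gamma_j$ is the same for all $j\in\mathrm{BR}_2(\mathbf p)$. We denote this number by $\Psi(\mathbf p)$.

The function $\Psi$ is affine on each of the closed best-response regions, so it is Lipschitz.

**Definition 3.** A strategy $\mathbf y\in\Delta_n$ *levels* a nonempty set $I$ of rows if $A\mathbf y$ is constant on $I$. Put
$$X(I,\mathbf y)=\{\mathbf p\in\Delta_m:\ \operatorname{supp}\mathbf p\subseteq I,\ \operatorname{supp}\mathbf y\subseteq\mathrm{BR}_2(\mathbf p)\}.$$
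A game is *untangled* if $X(I,\mathbf y)$ and $X(I,\mathbf y')$ are equal or disjoint whenever $\mathbf y$ and $\mathbf y'$ both level $I$.

There are only finitely many polytopes $X(I,\mathbf y)$, since they depend on $\mathbf y$ only through its support.

Both properties are invariant under strategic equivalence, and both hold on all of $\mathcal S(\mathcal Z)\cup\mathcal S(\mathcal I)$. Indeed, for $B=\pm A$ we can take $\boldsymbol\gamma=0$. Moreover, if $\mathbf y$ levels $I$, then $X(I,\mathbf y)$ is a level set of $\max_j(\mathbf p^\top B)_j$ on the face spanned by $I$.

**Theorem 2.** *In a game with shared indifference, $R_1\to0$ along every FP sequence. If the game is also untangled, it has FPP.*

We use two lemmas. The first is a form of the Lyapunov principle of Benaïm et al. [2005]. The second shows that a typical Hodge line is untangled at all its points simultaneously.

**Lemma 1.** *Let $W$ be Lipschitz and $R\ge0$ continuous on $\Delta_m\times\Delta_n$, with $\dot W\ge R$ almost everywhere along best-response paths. Suppose there is a finite set $\Sigma$ containing the values of $W$ along every best-response path of positive duration on which $R$ vanishes. Then every limit point of an FP sequence lies on a best-response path, defined on all of $\mathbb R$, on which $R$ vanishes.*

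**Lemma 2.** *For any game $\mathbf G$ and almost every $\mathbf C\in\mathcal B$, the game $(\mathbf G+\mathbf C)_\lambda$ is untangled for all $\lambda\ne0$.*

*Proof of Theorem 2.* **Step 1: a Lyapunov function.** Two Lipschitz functions of $s$ have equal derivatives almost everywhere on the set where they agree. Hence, almost everywhere along a best-response path,
$$\frac{d}{ds}\max_i(A\mathbf q)_i=\mathbf x^\top A\dot{\mathbf q},\qquad \dot\Psi=\dot{\mathbf p}^\top A\mathbf y .$$
Since $\dot{\mathbf p}^\top A\mathbf q=(\mathbf x-\mathbf p)^\top A\mathbf q=R_1$, we get
$$\dot R_1=(\mathbf x-\mathbf p)^\top A\dot{\mathbf q}-R_1=\dot{\mathbf p}^\top A(\mathbf y-\mathbf q)-R_1=\dot\Psi-2R_1 .$$
Thus $W=\Psi-R_1$ satisfies $\dot W=2R_1$.

**Step 2: player 1.** Consider a path on which $R_1$ vanishes. Each coordinate of $e^s\mathbf p(s)$ is nondecreasing, so the support of $\mathbf p(s)$ can only grow. The time domain therefore splits into finitely many consecutive intervals, on whose interiors the support is a constant set $I$.

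On such an interval $\mathbf q(s)$ levels $I$, because $R_1=0$. Hence, for almost every $s$,
$$\mathbf y(s)=\mathbf q(s)+\dot{\mathbf q}(s)\text{ levels }I,\qquad \mathbf p(s)\in X(I,\mathbf y(s)).\tag{2}$$
If $\mathbf y$ levels $I$, then $\Psi(\mathbf p)=\mathbf p^\top A\mathbf y+\boldsymbol\gamma^\top\mathbf y$ is constant on $X(I,\mathbf y)$. Let $\Sigma$ be the finite set of these constants. By (2) and continuity, $W=\Psi\in\Sigma$ along the path. Lemma 1 applies with $R=2R_1$ and proves the first claim.

**Step 3: player 2.** Let the game be untangled. By Lemma 1, it suffices to show that a path on $\mathbb R$ on which $R_1$ vanishes consists of NE.

Fix one of the intervals from Step 2, including its finite endpoints. The distinct polytopes $X(I,\mathbf y)$ with $\mathbf y$ leveling $I$ are compact, disjoint and finite in number. By (2) and connectedness, $\mathbf p(s)$ stays in one of them, say $X$, and $X(I,\mathbf y(s'))=X$ for almost every $s'$. So $\mathbf y(s')$ is a best response to $\mathbf p(s)$, for every $s$ and almost every $s'$ in the interval.

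On the first interval, $\mathbf q(s)=\int_{-\infty}^se^{s'-s}\mathbf y(s')\,ds'$. This is a mixture of best responses to $\mathbf p(s)$, so $R_2=0$.

On a later interval with left endpoint $s_0$, the pair $\mathbf z(s_0)$ is an NE by induction, and $\mathbf q(s_0)$ levels $I$ by continuity. Then $X(I,\mathbf q(s_0))$ contains $\mathbf p(s_0)$, so it equals $X$. Since $\mathbf q(s)$ is a mixture of $\mathbf q(s_0)$ and the $\mathbf y(s')$ with $s_0\le s'\le s$, again $R_2=0$. ∎

*Proof of Theorem 1(a).* Exchanging the players turns (T3) into (T2), so assume (T1) or (T2). Discard the null set of Lemma 2, and those $\mathbf C$ for which the vector $\mathbf d$ of $\mathbf G+\mathbf C$ has two equal entries. Rename $\mathbf G+\mathbf C$ as $\mathbf G$.

The game $\mathbf G_0$ lies in $\mathcal S(\mathcal Z)$. For $\lambda\ne0$, Theorem 2 leaves only shared indifference to check. By (1), $\mathbf G_\lambda$ satisfies the same condition, (T1) or (T2), as $\mathbf G$.

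Under (T1), either $\hat B_\lambda=0$ or $\hat A_\lambda=\kappa\hat B_\lambda$ for some $\kappa$. In the first case player 2 always has a unique best response. In the second case take $\boldsymbol\gamma=\kappa\lambda\mathbf d$.

Under (T2), write $\hat A_\lambda=\mathbf u\mathbf v^\top$, $\hat B_\lambda=\mathbf u\mathbf w^\top$ and $\xi=\mathbf p^\top\mathbf u$. Player 2 maximizes $w_j\xi+\lambda d_j$. These affine functions are distinct, so there is a unique maximizer $j(\xi)$ for all but finitely many $\xi\in\mathbb R$. Put
$$\Gamma(\xi)=\int_0^\xi v_{j(r)}\,dr .$$
The set where column $j$ is optimal is a closed interval, possibly a point or empty. On it, $\Gamma(\xi)-v_j\xi$ is a constant $\gamma_j$. Thus
$$(\mathbf p^\top A_\lambda)_j+\gamma_j=\Gamma(\xi)+\lambda\mathbf c^\top\mathbf p$$
for every best response $j$, as required.

For the last sentence of (a), assume (T1) with $\mathbf C$ arbitrary. Either $\mathbf G_\lambda\in\mathcal S(\mathcal Z)\cup\mathcal S(\mathcal I)$ and Theorem 2 applies, or one player's best-response set is constant. Under a fixed order that player repeats one action, and the opponent eventually uses only best responses to it. ∎

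Theorem 2 also covers games that are not thin.

**Example 1.** Let
$$A=\begin{pmatrix}0&2&3&0\\0&0&-1&-1\\0&-2&-2&1\end{pmatrix},\qquad B=\begin{pmatrix}0&2&1&0\\0&0&1&1\\0&-2&-2&-1\end{pmatrix}.$$
The columns of $B$ form a convex quadrilateral in the plane $\mathbf 1^\perp$. So only cyclically consecutive columns can tie as best responses, except at the uniform $\mathbf p$, where $\mathbf p^\top A=0$. The four consecutive column differences of $A$ are $1,-1,3,-1$ times those of $B$. Thus two switches are cooperative, two are competitive, and shared indifference holds with $\boldsymbol\gamma=0$.

Adding $\mathbf c\mathbf 1^\top$ to $A$ adds $\mathbf c^\top\mathbf p$ to $\Psi$. For $\mathbf c$ outside finitely many hyperplanes, $\Psi$ is then nonconstant on every $X(I,\mathbf y)$ with more than one point. By Step 2, such a $\mathbf y$ cannot level $I$. Hence $(A+\mathbf c\mathbf 1^\top,B)$ is untangled and has FPP.

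### 3.3 Near the cooperative end

On part of the line, thinness can be dropped altogether.

**Theorem 3.** *Every nondegenerate identical interest game has a neighborhood, in the space of all bimatrix games, on which FPP holds. Consequently, for almost every $\mathbf G$, the game $\mathbf G_\lambda$ has FPP for all $\lambda$ in an open interval containing $1$.*

*Proof.* Let $(M,M)$ be nondegenerate, and let $(A,B)$ be within a small distance $\varepsilon$ of it. Constants below depend only on $M$.

**Step 1: regret controls distance.** Take an NE of $(M,M)$ with supports $I,J$. Nondegeneracy gives $|I|=|J|$, and the best-response sets are exactly $I$ and $J$. Let $F$ be the affine map, from the affine hull of $\Delta_m\times\Delta_n$ to $\mathbb R^{m+n-2}$, that lists:

- the coordinates of $\mathbf p$ outside $I$ and of $\mathbf q$ outside $J$;
- the successive differences of $A\mathbf q$ on $I$ and of $B^\top\mathbf p$ on $J$.

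At $\varepsilon=0$ this map is invertible. Otherwise one equilibrium strategy could be moved, keeping the opponent's indifferences, until its support shrank or a further best response appeared. That would contradict nondegeneracy.

In particular $(M,M)$ has finitely many NE $\mathbf z^\nu$. For small $\varepsilon$, the zero $\tilde{\mathbf z}^\nu$ of the corresponding $F$ is an NE of $(A,B)$ close to $\mathbf z^\nu$.

Let $R=R_1+R_2$ be the total regret in $(A,B)$. On a fixed small neighborhood of $\mathbf z^\nu$, actions in the supports have probability bounded below. The remaining actions have payoff loss bounded below. Hence $R$ is at least a constant times $\|F\|$ there. Outside these neighborhoods, $R$ is bounded below by compactness. So there is $\kappa>0$ such that, for all small $\varepsilon$,
$$R(\mathbf z)\ge\kappa\min_\nu\|\mathbf z-\tilde{\mathbf z}^\nu\|.\tag{3}$$

**Step 2: correcting the potential.** Fix smooth functions $\chi_\nu$ equal to $1$ near $\mathbf z^\nu$ and to $0$ near the other NE of $(M,M)$. Put
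$$\mathbf g(\mathbf z)=\big((A-M)\mathbf q,\ (B-M)^\top\mathbf p\big),\qquad h(\mathbf z)=\sum_\nu\chi_\nu(\mathbf z)\,\langle\mathbf g(\tilde{\mathbf z}^\nu),\mathbf z\rangle .$$
The field $\nabla h-\mathbf g$ vanishes at every $\tilde{\mathbf z}^\nu$ and has Lipschitz constant $O(\varepsilon)$. By (3), its norm is at most $O(\varepsilon)R$. Therefore $W=\mathbf p^\top M\mathbf q+h$ satisfies
$$\dot W=R+\langle\nabla h-\mathbf g,\dot{\mathbf z}\rangle\ge R/2$$
along best-response paths of $(A,B)$. By (3), $R$ has finitely many zeros, so Lemma 1 gives FPP.

**Step 3: the Hodge line.** We have $\mathbf G_1\equiv(M,M)$ with $M=\Phi+\mathbf c\mathbf 1^\top+\mathbf 1\mathbf d^\top$. The linear map $\mathbf G\mapsto M$ is onto the space of matrices modulo constants.

If $(M,M)$ is degenerate, then some $(k+1)\times k$ submatrix of $M$ or $M^\top$ becomes singular when a column of ones is appended. This is a nontrivial polynomial condition, unchanged by adding a constant to $M$. So $\mathbf G_1$ is nondegenerate for almost every $\mathbf G$, and the first claim applies. ∎

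## 4 Analysis of non-convergence

### 4.1 A cycle with two loops

A *labeling* selects three rows and three columns and names each triple $0,1,2$. Given a labeling, define the $2\times2$ matrix
$$\partial M=(M_{ij}-M_{i0}-M_{0j}+M_{00})_{i,j=1,2}.$$
It depends only on $\Pi_mM\Pi_n$. The *cross-ratio* of a $2\times2$ matrix with nonzero entries is
$$\zeta(K)=\frac{K_{12}K_{21}}{K_{11}K_{22}}.$$
In a zero-sum game, $\partial A$ and $\partial B$ have the same cross-ratio. An arbitrarily small gap between the two can produce a cycle.

**Lemma 3.** *Suppose that for some labeling the matrices $K=-\partial A$ and $L=\partial B$ have positive entries, and $\zeta(L)<\zeta(K)<1$. Then for a nonempty open set of $\mathbf C\in\mathcal B$, the game $(A,B)+\mathbf C$ has an initial condition from which no FP sequence converges.*

In the proof, play alternates between the loops
$$(0,0)\to(k,0)\to(k,k)\to(0,k)\to(0,0),\qquad k=1,2.$$
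Each loop enlarges the other, and their lengths grow geometrically.

**Example 2.** Take $A=-\mathrm{Id}_3$ and $B=\operatorname{diag}(1,1,1+\varepsilon)$ with $\varepsilon>0$. Then $\zeta(K)=1/4$ and $\zeta(L)=1/(4+2\varepsilon)$. The game $(-\mathrm{Id}_3,\mathrm{Id}_3)+\mathbf C$ is zero-sum modulo $\mathcal E$. So for every $\varepsilon>0$, some $3\times3$ zero-sum game loses FPP when a single payoff of one player is raised by $\varepsilon$.

### 4.2 Finding the cycle on a Hodge line

The next lemma supplies a suitable labeling in every game that is not thin.

**Lemma 4.** *Let $\mathcal V$ be a two-dimensional space of $m\times n$ matrices with zero row and column sums, containing a matrix of rank at least two. For every $Z\in\mathcal V$ outside finitely many lines through $0$, there is a labeling such that:*

1. *the entries of $\partial Z$ are all positive or all negative;*
2. *$\zeta(\partial Z)<1$;*
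3. *$\mu\mapsto\zeta(\partial Z+\mu\,\partial M)$ has nonzero derivative at $0$ for every $M\in\mathcal V\setminus\mathbb RZ$.*

*Proof of Theorem 1(b).* Since (T1) fails, $\mathcal V=\operatorname{span}(\hat A,\hat B)$ has dimension two. Two rank-one matrices whose sum has rank at most one share a left or a right factor. Since (T2) and (T3) fail, $\mathcal V$ therefore contains a matrix of rank at least two.

The matrices $Z$ and $\Phi$ of $\mathbf G'=(A,\rho B)$ form a basis of $\mathcal V$, and $Z$ is proportional to $\hat A-\rho\hat B$. So Lemma 4 applies to $Z$ for all but finitely many $\rho$. Fix such a $\rho$ and its labeling, and write $\mathbf G'_\lambda=(A_\lambda,B_\lambda)$.

By (1), with $\mu=\lambda/(1-\lambda)$,
$$\zeta(\partial A_\lambda)=\zeta\Big(\partial Z+\frac\mu n\partial\Phi\Big),\qquad \zeta(\partial B_\lambda)=\zeta\Big(\partial Z-\frac\mu m\partial\Phi\Big).$$
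For small $|\lambda|$, both numbers are below $1$, and the entries of $\partial A_\lambda$ and $-\partial B_\lambda$ have the sign of $\partial Z$. The difference of the two cross-ratios has a simple zero at $\lambda=0$.

If $\partial Z<0$, apply Lemma 3 on the side of $0$ where $\zeta(\partial B_\lambda)<\zeta(\partial A_\lambda)$. If $\partial Z>0$, apply it on the other side with the players exchanged. Since $(\mathbf G'+\mathbf C)_\lambda\equiv\mathbf G'_\lambda+\lambda\mathbf C$ and $\lambda\ne0$, the claim follows. ∎

## 5 Conclusion and future work

Thinness is the exact condition for FP to converge along Hodge lines, once rescalings and almost all own-action terms are allowed. Outside this class the two ends of the line behave differently. Convergence generically persists near the potential end, while suitable own-action terms destroy it arbitrarily close to the harmonic end.

The converse has three limitations. It chooses the own-action terms, so it does not decide FPP on one prescribed line. Its cycle starts from beliefs with a large initial weight. Its interval may lie on the negative side of $0$. It would be interesting to obtain a characterization for pure initial beliefs, or for $\lambda\in[0,1]$ alone.

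## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Interpolate $t\mathbf z(t)$ linearly between integer times, and put $\bar{\mathbf z}(s)=\mathbf z(e^s)$. This curve is Lipschitz. For any $s_k\to\infty$, a subsequence of the shifts $\bar{\mathbf z}(s_k+\cdot)$ therefore converges locally uniformly to a Lipschitz curve $\mathbf z^*$ on $\mathbb R$.

Each coordinate of $e^s\mathbf z^*(s)$ is nondecreasing. If an action is not a best response at $\mathbf z^*(s)$, then for large $k$ it is unused in a fixed neighborhood of time $s_k+s$. Its coordinate in $e^s\mathbf z^*(s)$ is thus constant near $s$. Hence $\mathbf z^*$ is a best-response path.

Suppose $W(\bar{\mathbf z}(s))$ does not converge. Choose $a<b$ strictly between its lower and upper limits, with $b\notin\Sigma$. There are times $s_k\to\infty$ at which it equals $b$, and after which it stays at most $b$ until it reaches $a$. By the Lipschitz property, this takes at least a fixed time $\theta>0$.

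A limit path then has $W=b$ at time $0$ and $W\le b$ on $[0,\theta]$. Since $\dot W\ge R\ge0$, the function $R$ vanishes on $[0,\theta]$. This gives $b\in\Sigma$, a contradiction.

So $W$ is constant on every limit path, and $R$ vanishes on it. Every limit point of the sequence lies on a limit path. ∎

### A.2 Proof of Lemma 2

Fix the interaction matrices and let $(\mathbf c,\mathbf d)$ range over $\mathbb R^{m+n}$. Adding a constant to either vector has no effect on being untangled, so it suffices to show that the bad pairs form a null set.

Suppose $\lambda\ne0$ and $\mathbf G_\lambda$ is not untangled. Then there are $\mathbf y,\mathbf y'$ leveling some $I$, and points
$$\mathbf p\in X(I,\mathbf y)\cap X(I,\mathbf y'),\qquad \mathbf p'\in X(I,\mathbf y')\setminus X(I,\mathbf y).$$
Put $J'=\operatorname{supp}\mathbf y'$, $J=J'\cup\operatorname{supp}\mathbf y$, $k=|I|-1$ and $l=|J|-1$. Let $r_J(M)$ be the rank of the bilinear form of $M$ on vectors of sum zero supported on $I$ and on $J$. For $A_\lambda$ and $B_\lambda$ these ranks do not depend on $(\mathbf c,\mathbf d)$.

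The nonzero vectors $\mathbf p-\mathbf p'$ and $\mathbf y-\mathbf y'$ lie in kernels of such forms, which gives
$$r_{J'}(B_\lambda)\le k-1,\qquad r_J(A_\lambda)\le l-1.\tag{4}$$

Since $\mathbf y'$ levels $I$, the vector $\mathbf c$ lies in an affine subspace of codimension $k-r_{J'}(A_\lambda)$. Since the columns in $J$ tie against $\mathbf p$, the vector $\mathbf d$ lies in an affine subspace of codimension $l-r_J(B_\lambda)$. These subspaces depend only on $\lambda,I,J,J'$. Their total codimension is
$$\delta=k-r_{J'}(A_\lambda)+l-r_J(B_\lambda).$$

We always have $\delta\ge1$, because $r_{J'}(A_\lambda)\le r_J(A_\lambda)\le l-1$ and $r_J(B_\lambda)\le k$.

On any block, the form $s\Phi+s'Z$ attains its maximal rank for all but finitely many ratios $s:s'$. By (1), for all but finitely many $\lambda$ the matrices $A_\lambda$ and $B_\lambda$ therefore have equal ranks on every block. For those $\lambda$, (4) gives $\delta\ge2$.

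The set of bad triples $(\lambda,\mathbf c,\mathbf d)$ is semialgebraic. Its fibers over $\lambda$ have dimension at most $m+n-2$, apart from finitely many of dimension at most $m+n-1$. By the dimension theory of semialgebraic sets [Bochnak et al., 1998], this set and its projection to $\mathbb R^{m+n}$ have dimension at most $m+n-1$. The projection is therefore null. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 3

**Coordinates.** Write $(A,B)$ for the game after $\mathbf C$ is added. This leaves $K$ and $L$ unchanged. By choosing $\mathbf C$ we may prescribe any positive values of
$$\alpha_k=A_{k0}-A_{00},\qquad \beta_k=B_{00}-B_{0k}\qquad(k=1,2),$$
and make all unlabeled actions strictly dominated. Those actions get initial weight zero and are never played.

Throughout, $\{k,l\}=\{1,2\}$. Define
$$u_k=\frac{L_{kk}}{\beta_k},\qquad v_k=\frac{K_{kk}}{\alpha_k},\qquad \xi_k=\frac{K_{kl}\alpha_l}{K_{ll}\alpha_k},\qquad \eta_k=\frac{L_{lk}\beta_l}{L_{ll}\beta_k},$$
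and the state variables
$$U_k=u_k\,tp_k,\qquad V_k=v_k\,tq_k,\qquad \tau_k=V_k+\xi_kV_l,\qquad \sigma_k=U_k+\eta_kU_l.$$
Direct substitution gives
$$t\big[(A\mathbf q)_k-(A\mathbf q)_0\big]=\alpha_k(t-\tau_k),\qquad t\big[(\mathbf p^\top B)_k-(\mathbf p^\top B)_0\big]=\beta_k(\sigma_k-t).\tag{5}$$
Each play of row $k$ adds $u_k$ to $U_k$, and each play of column $k$ adds $v_k$ to $V_k$. In particular, all $\tau_k$ and $\sigma_k$ are nondecreasing.

**Parameters.** Put $\xi=\sqrt{\zeta(K)}$ and $\eta=\sqrt{\zeta(L)}$, so that $0<\eta<\xi<1$. We have $\xi_1\xi_2=\xi^2$ and $\eta_1\eta_2=\eta^2$. For any $\theta>0$, the conditions
$$|\xi_k-\xi|<\theta,\qquad|\eta_k-\eta|<\theta,\qquad u_k,v_k>1/\theta\qquad(k=1,2)$$
thus hold on a nonempty open set of the $\mathbf C$ above. To see this, first choose the ratios $\alpha_1/\alpha_2$ and $\beta_1/\beta_2$, and then make all four numbers small.

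The map $f(r)=1/r+\xi-\eta$ has a fixed point $r^*>1$, and $|f'(r^*)|<1$. Fix a compact interval $\Lambda\subset(1,\infty)$ around $r^*$ that $f$ maps into its interior.

We take $\theta$ small, then fix $\mathbf C$, and then take a number $N_0$ large. Constants in $O(\theta)$ depend only on $\xi,\eta,\Lambda$. Constants in $O(1)$ may depend on the game, but not on the state or on $N_0$.

Call the state at time $t$ *$k$-ready* if
$$V_k\ge N_0,\qquad r:=V_l/V_k\in\Lambda,\qquad |U_i-V_i|\le\theta V_i\ \ (i=1,2),\qquad \max(\sigma_1,\sigma_2)<t\le\tau_k .$$
We show that a $k$-ready state is always followed by an $l$-ready state.

**One loop.** In a $k$-ready state,
$$D:=\tau_k-\sigma_k=\big((\xi-\eta)r+O(\theta)\big)V_k,\qquad \tau_l-\tau_k=\big((1-\xi)(r-1)+O(\theta)\big)V_k.\tag{6}$$
Both are at least a fixed positive multiple of $V_k$.

First consider play restricted to actions $0$ and $k$. Write $u=u_k$ and $v=v_k$, and let $a$ and $b$ be the running values of $t-\tau_k$ and $\sigma_k-t$. By (5), their signs determine the two players' actions. In one round:

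- $a$ changes by $1-v$ if column $k$ is played, and by $1$ otherwise;
- $b$ changes by $u-1$ if row $k$ is played, and by $-1$ otherwise.

The players use $(0,0)$ until row $k$ is first played, at a time $t_1\in[\tau_k,\tau_k+1]$. Three phases follow. All entries in the table are correct up to $O(1)$.

| Actions | Number of rounds | Final $a$ | Final $b$ |
|---|---|---|---|
| $(k,0)$ | $D/(u-1)$ | $D/(u-1)$ | $0$ |
| $(k,k)$ | $D/((u-1)(v-1))$ | $0$ | $D/(v-1)$ |
| $(0,k)$ | $D/(v-1)$ | $-D$ | $0$ |

The variable that triggers a switch keeps moving in the same direction after it. So a tie can shift that switch by one round, but cannot change the order of the phases.

After the third phase, let one round of $(0,0)$ pass. Primes denote values at the resulting time $t'$, and unprimed state variables refer to the $k$-ready state. Then $\sigma_k'<t'$. With $g=uv/((u-1)(v-1))=1+O(\theta)$, the table gives
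$$U_k'=U_k+gD+O(1),\qquad V_k'=V_k+gD+O(1),\qquad t'=\tau_k+(g-1)D+O(1).\tag{7}$$
Take $N_0$ so large that these $O(1)$ terms are at most $\theta^2N_0/2$ in absolute value. By (6) and (7), both $U_k'$ and $V_k'$ equal $(rf(r)+O(\theta))V_k$. Using $1+\xi r=rf(r)+\eta r$, we obtain
$$\tau_l-t'=\big((1-\xi)(r-1)+O(\theta)\big)V_k>0,\tag{8}$$
$$\tau_k-\sigma_l'=\big((1-\eta)\,r\,(f(r)-1)+O(\theta)\big)V_k>0.\tag{9}$$

By (5) and (8), row $l$ is strictly worse than row $0$ up to time $t'$. Column $l$ is strictly worse than column $0$ up to time $t_1$ by readiness, and from then until $t'$ by (9). These statements hold along every restricted run. Hence unrestricted FP follows a restricted run up to time $t'$.

**Readiness is restored.** We have $V_l\ge N_0$ and $V_k'/V_l=f(r)+O(\theta)\in\Lambda$. By (7),
$$|U_k'-V_k'|\le(\theta+\theta^2)V_k\le\theta V_k'.$$
The values $U_l,V_l$ are unchanged, and $\max(\sigma_1',\sigma_2')<t'<\tau_l\le\tau_l'$. So the new state is $l$-ready.

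**Non-convergence.** To start the process, take $V_1$ large, $V_2=r^*V_1$, $U_i=V_i$ and $t_0=\lfloor\tau_1\rfloor$. The differences $\tau_1-\sigma_1$ and $\tau_1-\sigma_2$ equal, up to $O(\theta)V_1$,
$$(\xi-\eta)r^*V_1\quad\text{and}\quad (r^*-1)(r^*+\eta)V_1,$$
so the state is $1$-ready. Actions $1$ and $2$ have total weight $O(\theta)V_1<t_0$ for each player, and action $0$ receives the remaining weight.

From this initial condition the loops continue forever. At the time $t_1$ of each loop, (5) gives
$$R_1\ge p_l\big[(A\mathbf q)_0-(A\mathbf q)_l\big]=\frac{U_l}{u_lt_1}\cdot\frac{\alpha_l(\tau_l-t_1)}{t_1}.$$
The quantities $U_l$, $t_1$ and $\tau_l-t_1$ all lie between fixed positive multiples of $V_k$. Hence $\limsup R_1>0$. ∎

### B.2 Proof of Lemma 4

**Reduction to three actions.** Regard a matrix on a block $I\times J$ as a bilinear form on vectors of sum zero supported on $I$ and on $J$. Let $Z_0,M_0$ be a basis of $\mathcal V$ with $\operatorname{rank}Z_0\ge2$. Call a $3\times3$ block *good* if $Z_0$ is nonsingular on it. Good blocks exist by the rank assumption. We claim that $Z_0$ and $M_0$ are independent on some good block.

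Suppose not. After subtracting a multiple of $Z_0$, we may assume that $M_0$ vanishes on a good block $I\times J$. Restricted to $J$ and taken modulo constants, the rows of $Z_0$ are points of a plane, and those in $I$ form a triangle. No point lies on all three side lines. So each row $i\notin I$ belongs to a good block $I'\times J$ with $|I\cap I'|=2$.

On this block $M_0=\kappa Z_0$ for some $\kappa$. On $(I\cap I')\times J$ we have $M_0=0$ and $Z_0\ne0$, so $\kappa=0$.

Now apply the same exchange to the columns of $I\times J$ and of each $I'\times J$. The resulting column triples meet $J$ and cover all columns, so their vectors of sum zero span all vectors of sum zero. Thus $M_0$ vanishes on each of these row triples against all columns. The same spanning argument for rows gives $M_0=0$, a contradiction.

**Checkerboards.** Fix a good block on which $\mathcal V$ restricts injectively. Let $\boldsymbol\epsilon_1,\boldsymbol\epsilon_2,\boldsymbol\epsilon_3$ be the cyclic differences of the unit vectors of its three rows. Define $\boldsymbol\epsilon'_1,\boldsymbol\epsilon'_2,\boldsymbol\epsilon'_3$ likewise for its columns, and put
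$$N_{kl}=\boldsymbol\epsilon_k^\top Z\boldsymbol\epsilon_l'.$$
The entries of $N$ are linear forms in $Z\in\mathcal V$, and they span the two-dimensional dual space. The rows and columns of $N$ sum to zero, so its $2\times2$ minors agree up to sign.

Exclude the finitely many lines of $\mathcal V$ on which one of the following occurs:

- the minors vanish;
- an entry that is not identically zero vanishes;
- a nonconstant cross-ratio of a $2\times2$ submatrix, viewed as a rational function on the projective line of $\mathcal V$, has a critical point.

Fix $Z$ outside these lines. Each $2\times2$ submatrix of $N$ becomes $\partial Z$, for some labeling, after one row and one column are negated. Call the submatrix a *checkerboard* if its signs at $Z$ are $\pm\left(\begin{smallmatrix}+&-\\-&+\end{smallmatrix}\right)$.

A checkerboard gives property 1. Its cross-ratio is positive and differs from $1$, so exchanging columns $1$ and $2$ if necessary gives property 2. Property 3 holds if the cross-ratio is nonconstant on $\mathcal V$. It remains to find a checkerboard with nonconstant cross-ratio.

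**Case 1: no entry of $N$ is identically zero.** Each column contains both signs, so exactly two of the three pairs of rows disagree in sign there. This makes six disagreements in total. Hence at least two pairs of rows disagree in at least two columns each.

Each such pair of rows contains a checkerboard. If the rows disagree in all three columns, choose two columns in which the first row has opposite signs. If they disagree in exactly two, the first row has opposite signs in those two, since otherwise the zero row sums would force a third disagreement.

Take a checkerboard, say in rows and columns $1,2$, and suppose its cross-ratio is constant. Then $N_{12}N_{21}$ is a constant multiple of $N_{11}N_{22}$. By unique factorization, and after transposing if necessary, $N_{11}$ is proportional to $N_{12}$ and $N_{21}$ to $N_{22}$.

The rows of $N$ are then $s\mathbf a$, $s'\mathbf b$ and $-s\mathbf a-s'\mathbf b$, where $\mathbf a,\mathbf b$ are constant vectors and $s,s'$ are independent linear forms. By the count above, some checkerboard uses row $3$, say in columns $j,j'$. Its cross-ratio is a nonzero constant times
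$$\frac{sa_j+s'b_j}{sa_{j'}+s'b_{j'}}.$$
This is nonconstant, because the nonvanishing of the minors gives $a_jb_{j'}\ne a_{j'}b_j$.

**Case 2: some entry is identically zero.** After permuting rows and columns,
$$N=\begin{pmatrix}0&a&-a\\ b&c&-f\\ -b&-e&a+b+c\end{pmatrix},\qquad e=a+c,\quad f=b+c.$$
The minors are nonzero, so we may arrange that $a,b>0$ at $Z$. Suppose that every checkerboard has constant cross-ratio.

- If $e>0$ at $Z$, rows $1,3$ and columns $2,3$ form a checkerboard with cross-ratio $e/(e+b)$. So $e$ is a positive multiple of $b$.
- If $e<0$ at $Z$, rows $2,3$ and columns $1,2$ form a checkerboard with cross-ratio $(e-a)/e$. So $e$ is a negative multiple of $a$.
- If $e=0$ at $Z$, then $e$ is identically zero.

In all cases $e=\mu_1b-\mu_2a$ with constants $\mu_1,\mu_2\ge0$. By symmetry, $f=\nu_1a-\nu_2b$ with $\nu_1,\nu_2\ge0$. The identity $e-f=a-b$ becomes
$$(1+\mu_1+\nu_2)\,b=(1+\mu_2+\nu_1)\,a.$$
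Thus all entries of $N$ are multiples of $a$. This contradicts the fact that they span a two-dimensional space. ∎
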